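# Optimal Purity Testing at Every Distance and Confidence from Partial Transposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akresh and Beckey showed that measurements with positive partial transpose (PPT) need $\Omega(\sqrt d)$ copies to tell a random pure state from the maximally mixed state, and $\Omega(\sqrt{d/\varepsilon})$ copies to test purity at distance $\varepsilon$. We determine the sample complexity in all three parameters of the problem. For $\varepsilon\le1/2$ and error probability $\delta$, it is
$$\Theta\!\left(\frac{\sqrt{d\log(1/\delta)}+\log(1/\delta)}{\varepsilon}\right)$$
for PPT measurements and for adaptive single-copy protocols alike. The lower bound holds separately for every spectrum at distance $\varepsilon$ from pure. Its proof replaces the mixed state by a non-Hermitian matrix with the same eigenvalues and transposes a random subset of the copies. The same method gives a PPT lower bound for product testing that grows with the number of parties and with $1/\varepsilon$.

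***Introduction.—*** The cost of learning about a quantum state depends strongly on whether its copies can be measured jointly. Purity is the standard example. Swap tests decide whether a $d$-dimensional state is pure or $\varepsilon$-far from pure using $O(1/\varepsilon)$ copies. A protocol that measures copies one by one needs $\Omega(\sqrt d)$ of them already at constant $\varepsilon$, even if it adapts to earlier outcomes [1].

One line of work analyzes the classical record of such protocols directly. For *estimating* $\operatorname{tr}\rho^2$ to additive error $\varepsilon$, the upper bound is $O(\sqrt d/\varepsilon+1/\varepsilon^2)$ [2]. Gong, Haferkamp, Ye and Zhang proved the lower bound $\Omega(\sqrt{d/\varepsilon}+1/\varepsilon^2)$ [3], and Li, Liu, Tian, Qin and Lui recently closed this gap [4]. Lee and Wadhwa settled relative error [5], and Liu settled higher moments at constant accuracy [6]. A lower bound for estimation does not imply one for the easier task of testing, and these theorems do not cover PPT measurements.

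A second line of work enlarges the class of protocols to all PPT measurements. Harrow obtained $\Omega(d^{1/4})$ for purity testing in this model [7]. Akresh and Beckey improved this to the optimal $\Omega(\sqrt d)$ at constant distance, and to $\Omega(\sqrt{d/\varepsilon})$ in general [8]. With Leditzky, they extended the $\Omega(\sqrt d)$ bound to every nontrivial unitarily invariant property [9].

Here we prove that the PPT complexity of purity testing is $\Theta(\sqrt d/\varepsilon)$, and we also find its dependence on the error probability. A single-copy protocol attains the bound, so the relaxation is tight in $d$, $\varepsilon$ and $\delta$ simultaneously. The proofs in [8, 9] transpose one copy at a time and add the resulting errors. We transpose about half of the copies at once. The contributions of different copies then become orthogonal and add in squares.

***Property Testing and the PPT Relaxation.—*** An $(\varepsilon,\delta)$-tester is a two-outcome measurement on $n$ copies of a state. It must accept every state with a given property and reject every state at trace distance at least $\varepsilon$ from all such states, each with probability at least $1-\delta$. Unless specified, $\delta=1/3$.

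Following [7, 8], a measurement $\{M,\mathbb I-M\}$ is called PPT-BOTH if
$$0\preceq M^{\Gamma_S}\preceq\mathbb I\qquad\text{for all }S\subseteq[n],$$
where $\Gamma_S$ transposes the copies in $S$. Both effects of an adaptive single-copy protocol are separable across the copies, so every such protocol is PPT-BOTH. Throughout, $d\ge2$ and implied constants are absolute.

***Purity Testing.—*** The trace distance from $\rho$ to the set of pure states is $t(\rho)=1-\lambda_{\max}(\rho)$. For Haar-random $\psi$ and $U$, put
$$\sigma^{(n)}=\mathbb E\,\psi^{\otimes n},\qquad \omega_\rho^{(n)}=\mathbb E\,(U\rho U^\dagger)^{\otimes n},\qquad \tau_d=\mathbb I/d .$$

**Theorem 1 (Bias for every spectrum).** *For every state $\rho$ on $\mathbb C^d$ and every PPT-BOTH measurement on $n$ copies,*
$$\left|\operatorname{tr}\big[M(\sigma^{(n)}-\omega^{(n)}_\rho)\big]\right|\le t(\rho)\,\min\left\{\frac{2n(n-1)}{d},\ \frac{3n}{\sqrt{d-1}}\right\}.$$

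The first term in the minimum recovers Theorem 1 of [8] up to a factor of 4 when $\rho=\tau_d$. It also recovers their bound $O(n^2\varepsilon/d)$ for depolarized pure states. The second term is the improvement. It is the smaller one once $n$ exceeds a constant multiple of $\sqrt d$, and it leads to the optimal sample complexity.

**Theorem 2 (Optimal purity testing).** *Let $0<\varepsilon\le1-1/d$, $0<\delta\le1/3$ and $L=\ln(1/\delta)$. Assume $\varepsilon\le1/2$ or $L\le d$. The sample complexity of $(\varepsilon,\delta)$-testing purity is*
$$\Theta\!\left(\frac{\sqrt{dL}+L}{\varepsilon}\right),$$
*both for PPT-BOTH measurements and for adaptive single-copy protocols. For every $\rho$ with $t(\rho)=\varepsilon$, the lower bound already holds for distinguishing $\sigma^{(n)}$ from $\omega_\rho^{(n)}$ with both error probabilities at most $\delta$.*

The lower bounds are proved in the End Matter and the protocol is given in the Supplemental Material. The main idea is short. After twirling $M$, the number $\operatorname{tr}[MX^{\otimes n}]$ depends only on the eigenvalues of $X$, whether or not $X$ is Hermitian. A rank-two state with eigenvalues $1-t$ and $t$ can therefore be replaced by
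$$X_\phi=|0\rangle\langle0|+\sqrt{t(1-t)}\,\big(|\phi\rangle\langle0|-|0\rangle\langle\phi|\big),\tag{1}$$
where $\phi$ is a Haar-random unit vector orthogonal to $|0\rangle$.

In the expansion of $X_\phi^{\otimes n}$, no copy carries $\phi$ in both its ket and its bra. A suitable partial transposition thus moves any given term into a single column. A column of an effect has Euclidean norm at most one. Averaging this constraint over all subsets gives a bound of $\chi^2$ type, which remains useful at very small error probabilities. A second PPT argument reduces arbitrary spectra to rank two.

The theorem also settles purity estimation in the PPT model.

**Corollary 3.** *For $0<\gamma\le1/10$ and $0<\delta\le1/3$, estimating $\operatorname{tr}\rho^2$ to additive error $\gamma$ with failure probability $\delta$ takes $\Theta(\sqrt{dL}/\gamma+L/\gamma^2)$ copies. This holds both for adaptive single-copy protocols and for measurements whose effects are PPT across every cut.*

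The single-copy case at constant $\delta$ is due to [2, 4]. At constant distance, the PPT testing bound is attained nonadaptively [1, 8]. At small distance this is no longer possible.

**Proposition 4.** *For $\varepsilon\le1/4$, a nonadaptive single-copy purity tester needs $\Omega\big(1/(\varepsilon^2\log(1/\varepsilon))\big)$ copies.*

***Product Testing.—*** Now each copy is a pure state of $k$ parties of dimension $d$, and the property is being a product over all parties. A partial transposition acts on whole copies, so measurements may be entangled within a copy.

With two-copy measurements, $O(1/\varepsilon^2)$ copies suffice for all $k$ and $d$ [10]. Beckey, Coffman, Shlosberg, Schatzki and Leditzky proved the single-copy lower bound $\Omega(\sqrt{d/k})$ [11]. Theorem 2 of [8] gives $\Omega(\sqrt d)$ for PPT-BOTH measurements and $k=2$.

**Theorem 5.** *For $k\ge2$ and $0<\varepsilon\le1/60$, every PPT-BOTH product tester uses*
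$$n=\Omega\!\left(\min\left\{\frac{\sqrt{kd}}{\varepsilon^2},\ \frac{(kd)^{2/3}}{\varepsilon^{4/3}}\right\}+\frac1{\varepsilon^2}\right)$$
*copies. For fixed $k$ and $\varepsilon\ge d^{-1/4}$, the complexity is $\Theta_k(\sqrt d/\varepsilon^2)$.*

In particular, $k$ qubits require $\Omega(\sqrt k)$ copies. The proof has two steps. First, a product state is hard to distinguish from a mixture in which a random pair of parties is occasionally erased. Second, this mixture is hard to distinguish from a superposition of its eigenvectors with random phases. Every such superposition is far from product.

***Conclusion and outlook.—*** PPT measurements and adaptive single-copy protocols have the same power for purity testing, up to a constant factor, at every distance $\varepsilon\le1/2$ and every confidence level. Among unitary orbits, the difficulty depends only on the largest eigenvalue. For product testing, we prove a matching upper bound only in the range stated in Theorem 5. It would be interesting to see whether non-Hermitian substitutes like (1) give sharp PPT bounds for other spectral properties, such as rank.

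## End Matter

***Preliminaries.—*** Write $(a)_j=a(a+1)\cdots(a+j-1)$. A Haar-random unit vector $\phi\in\mathbb C^N$ satisfies $\mathbb E\prod_i|\phi_i|^{2a_i}=\prod_ia_i!\,/(N)_{\sum_i a_i}$.

The PPT-BOTH condition is preserved by $M\mapsto\mathbb I-M$, by convex combinations, and by conjugation with unitaries that are product across copies. It is also preserved by tensoring with the identity on extra copies and by normalized partial traces.

In the next lemma the copies may have different dimensions. Each has an orthonormal basis with a distinguished label $0$. The *support* of a string of labels $x$ is $\{i:x_i\neq0\}$, its size is $|x|$, and $\mathbf 0$ is the all-zero string. Call a pair $(x,y)\ne(\mathbf 0,\mathbf 0)$ *disjoint* if the supports of $x$ and $y$ do not meet.

Choosing the transposed set to suit each term is an idea from [7]. Averaging over random bipartitions is the usual decoupling device from probability theory.

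**Lemma 6 (Random cut).** *Let $M$ be PPT-BOTH and $p=\langle\mathbf 0|M|\mathbf 0\rangle$. If $Y=\sum Y_{xy}|x\rangle\langle y|$ is a sum over disjoint pairs, then*
$$|\operatorname{tr}[MY]|^2\le p(1-p)\sum_{x,y}2^{|x|+|y|}|Y_{xy}|^2 .$$

*Proof.* Say that $S$ separates $(x,y)$ if it contains the support of $y$ and avoids that of $x$. In that case $(|x\rangle\langle y|)^{\Gamma_S}=|z\rangle\langle\mathbf 0|$, where $z\ne\mathbf 0$ equals $y$ on $S$ and $x$ elsewhere. Hence $\langle y|M|x\rangle=\langle\mathbf 0|M^{\Gamma_S}|z\rangle$.

For fixed $S$, the string $z$ determines $(x,y)$. Since $(M^{\Gamma_S})^2\preceq M^{\Gamma_S}$,
$$\sum_{(x,y)\text{ separated by }S}|\langle y|M|x\rangle|^2\le\langle\mathbf 0|(M^{\Gamma_S})^2|\mathbf 0\rangle-p^2\le p(1-p).$$
A uniformly random $S$ separates a disjoint pair with probability $2^{-|x|-|y|}$. Averaging gives $\sum2^{-|x|-|y|}|\langle y|M|x\rangle|^2\le p(1-p)$. The claim follows by Cauchy–Schwarz. ∎

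***Purity Testing.—*** Both ensembles are unitarily invariant, so we twirl $M$ and assume that it commutes with every $U^{\otimes n}$. By Schur–Weyl duality, $M$ is then a linear combination of permutation operators. Thus
$$f(X):=\operatorname{tr}[MX^{\otimes n}]$$
is a polynomial in $\operatorname{tr}X,\dots,\operatorname{tr}X^n$, and depends only on the eigenvalues of the matrix $X$. We have $\operatorname{tr}[M\sigma^{(n)}]=p$ and $\operatorname{tr}[M\omega^{(n)}_\rho]=f(\rho)$. Let $\rho_t=(1-t)|0\rangle\langle0|+t|1\rangle\langle1|$.

**Lemma 7 (Rank two).** *For $0\le t\le1$,*
$$|f(\rho_t)-p|^2\le p(1-p)\left(e^{4n^2t^2/(d-1)}-1\right).$$

*Proof.* Let $h=t(1-t)$. On the span of $|0\rangle$ and $|\phi\rangle$, the matrix (1) has trace $1$ and determinant $h$. It vanishes on the orthogonal complement. So it has the eigenvalues of $\rho_t$, and
$$f(\rho_t)-p=\operatorname{tr}[MY],\qquad Y=\mathbb E_\phi X_\phi^{\otimes n}-|\mathbf 0\rangle\langle\mathbf 0| .$$
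Every nonzero entry of $X_\phi$ lies in row $0$ or column $0$. Hence $Y$ involves only disjoint pairs.

Let $\phi'$ be an independent copy of $\phi$ and put $z=\langle\phi|\phi'\rangle$. The weight $2^{|x|+|y|}$ factors over the copies. On one copy, the weighted inner product of $X_\phi$ and $X_{\phi'}$ is $1+2hz+2h\bar z$. The moment $\mathbb Ez^j\bar z^l$ vanishes for $j\neq l$ and equals $j!/(d-1)_j$ for $j=l$. Therefore
$$\sum_{x,y}2^{|x|+|y|}|Y_{xy}|^2=\mathbb E(1+2hz+2h\bar z)^n-1=\sum_{1\le j\le n/2}\frac{n!\,(2h)^{2j}}{(n-2j)!\,j!\,(d-1)_j}\le e^{4n^2h^2/(d-1)}-1 .$$
Apply Lemma 6 and use $h\le t$. ∎

To handle other spectra, we compare the diagonal entries $M_x=\langle x|M|x\rangle$. By invariance, they do not change when the symbols $0,\dots,d-1$ are relabeled.

**Lemma 8 (Merging symbols).** *Suppose $x$ contains $r$ distinct symbols, among which $\alpha\neq\beta$ occur $a\ge1$ and $b\ge1$ times. Let $x'$ be obtained by replacing every $\beta$ by $\alpha$. Then*
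$$M_{x'}\ge e^{-ab/(d-r+1)}M_x .$$

*Proof.* Let $V$ be spanned by $|\alpha\rangle$, $|\beta\rangle$ and the basis vectors not occurring in $x$. Its dimension is $N=d-r+2$. Transpose $M$ on the positions of $\beta$. Then compress it to $\mathrm{Sym}^aV\otimes\mathrm{Sym}^bV$ on the positions of $\alpha$ and $\beta$, with all other positions fixed to their values in $x$.

The resulting operator $G\succeq0$ commutes with $R_U=U^{\otimes a}\otimes\bar U^{\otimes b}$ for every unitary $U$ on $V$. With $\xi=|\alpha\rangle^{\otimes a}|\beta\rangle^{\otimes b}$ and $\zeta=|\alpha\rangle^{\otimes(a+b)}$, we have $M_x=\langle\xi|G|\xi\rangle$ and $M_{x'}=\langle\zeta|G|\zeta\rangle$.

We use the standard decomposition of $R_U$ into complex spherical harmonics [12]. Let $H$ be the space of tensors annihilated by contracting a $U$-index with a $\bar U$-index. It is irreducible, occurs with multiplicity one, and has dimension
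$$\dim H=\frac{N+a+b-1}{N-1}\cdot\frac{(N-1)_a(N-1)_b}{a!\,b!}.$$
Since $\alpha\ne\beta$, we have $\xi\in H$. By Schur's lemma, $G$ preserves $H$ and acts on it as the scalar $M_x$. Hence $M_{x'}\ge M_x\|\Pi_H\zeta\|^2$.

Schur's lemma also gives $\mathbb E_UR_U^\dagger|\xi\rangle\langle\xi|R_U=\Pi_H/\dim H$. Therefore
$$\|\Pi_H\zeta\|^2=\dim H\cdot\mathbb E|U_{\alpha\alpha}|^{2a}|U_{\beta\alpha}|^{2b}=\frac{(N-1)_a(N-1)_b}{(N-1)_{a+b}}=\prod_{i=0}^{b-1}\Big(1+\frac a{N-1+i}\Big)^{-1}\ge e^{-ab/(N-1)}.\ ∎$$

*Proof of Theorem 1.* Put $t=t(\rho)$ and take $\rho$ diagonal, with its largest eigenvalue at label $0$. Draw $x_1,\dots,x_n$ independently from its spectrum. Let $J=|x|\sim\mathrm{Bin}(n,t)$, and let $\hat x$ be $x$ with every nonzero symbol changed to $1$. Then $f(\rho)=\mathbb EM_x$ and $f(\rho_t)=\mathbb EM_{\hat x}$.

Merge the nonzero symbols of $x$ one after another. At each step $r\le J+1$, and the products $ab$ sum to at most $\binom J2$. Lemma 8 gives
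$$M_{\hat x}\ge e^{-J(J-1)/d}M_x\qquad\text{if }J\le d/2.\tag{2}$$
Applying (2) to $M$ and to $\mathbb I-M$ shows that $|M_x-M_{\hat x}|\le2J(J-1)/d$. This also holds for $J>d/2$: either $J\le1$ and the left side vanishes, or the right side is at least one. Taking expectations,
$$|f(\rho)-f(\rho_t)|\le2n(n-1)t^2/d.\tag{3}$$

Merging $1$ into $0$ in the same way gives $|M_{\hat x}-p|\le J(n-J)/(d-1)$. Hence $|f(\rho_t)-p|\le2n(n-1)t(1-t)/d$. Adding (3) proves the first bound.

For the second bound, put $s=nt/\sqrt{d-1}$. We may assume $s\le1/3$, since the bias is at most one. Lemma 7 and (3) give
$$|f(\rho)-p|\le\tfrac12\sqrt{e^{4s^2}-1}+2s^2\le\sqrt2\,s+\tfrac23s\le3s.\ ∎$$

*Proof of the lower bound in Theorem 2.* Let $t(\rho)=\varepsilon$, and let $M$ be the effect that announces "mixed". Then $p\le\delta$ and $f(\rho)\ge1-\delta\ge2/3$.

Suppose that $n\varepsilon\le\min\{d,\sqrt{dL}\}/32$. Then $10n\varepsilon\le d/2$ and $y:=n^2\varepsilon^2/d\le L/1000$. By Markov's inequality, $J>10n\varepsilon$ has probability at most $1/10$. On the complementary event we apply (2), and then we use Lemma 7:
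$$f(\rho)\le\tfrac1{10}+e^{100y}f(\rho_\varepsilon)\le\tfrac1{10}+e^{100y}\Big(\delta+\sqrt{\delta(e^{8y}-1)}\Big).$$
Since $e^{8y}-1\le8ye^{8y}$ and $L\ge\ln3$,
$$f(\rho)\le0.1+e^{-0.9L}+\sqrt{0.008L}\,e^{-0.396L}\le0.1+0.38+0.07<\tfrac23 .$$
This is a contradiction, so $n\varepsilon>\min\{d,\sqrt{dL}\}/32$. That proves the bound when $L\le d$.

If $L>d$, then $\varepsilon\le1/2$. From $\rho^{\otimes n}\succeq(1-\varepsilon)^n|\mathbf 0\rangle\langle\mathbf 0|$ we get
$$\delta\ge1-f(\rho)\ge(1-\varepsilon)^n(1-p)\ge\tfrac23e^{-2n\varepsilon}.$$
Thus $n\varepsilon\ge L/4\ge(\sqrt{dL}+L)/8$. ∎

***Product Testing.—*** Both promise sets are invariant under local unitaries. After twirling, we may assume that $M$ commutes with $(U_1\otimes\dots\otimes U_k)^{\otimes n}$. We again write $f(X)=\operatorname{tr}[MX^{\otimes n}]$.

Let $P=|0^k\rangle\langle0^k|$. Let $\nu$ be obtained from $P$ by replacing a uniformly random pair of parties with $\tau_d\otimes\tau_d$. Put $\varrho_t=(1-t)P+t\nu$.

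**Lemma 9 (Erasing pairs).** *For $0\le t\le1/2$,*
$$|f(\varrho_t)-f(P)|\le t\left(\frac{4n}{\sqrt{kd}}+\frac{6n^{3/2}}{kd}\right).$$

*Proof.* View $\varrho_t^{\otimes n}$ as a mixture. Independently, each copy $l$ is left intact with probability $1-t$, and otherwise has a random pair of parties erased. Call its resulting state $\varrho^{(l)}$, and let $C$ be the set of intact copies. Then
$$\frac{\mathrm d}{\mathrm dt}f(\varrho_t)=\frac1{1-t}\,\mathbb E\sum_{i\in C}\operatorname{tr}\Big[M\Big((\nu-P)_i\otimes\bigotimes_{l\neq i}\varrho^{(l)}\Big)\Big].\tag{4}$$

Fix the erasure pattern, and let $M'$ be the normalized partial trace of $M$ over the erased registers. It is PPT-BOTH. It also commutes with any unitary applied simultaneously to all surviving registers of one party.

On the surviving registers of party $u$, let $|\mu_l\rangle$ denote the string with $\mu\neq0$ in copy $l$ and zeros elsewhere. For $i\in C$, define
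$$Z_i^u=\frac1d\sum_{\mu\ne0}\big(|\mu_i\rangle\langle\mu_i|-|\mathbf 0\rangle\langle\mathbf 0|\big).$$
This is $\tau_d-|0\rangle\langle0|$ on copy $i$, tensored with $|0\rangle\langle0|$ on the other copies. The sum in (4) equals $\operatorname{tr}[M'Y]$ for
$$Y=\sum_{i\in C}\Big(\frac2k\sum_uZ_i^u+\binom k2^{-1}\sum_{u<v}Z_i^u\otimes Z_i^v\Big),$$
where every party not shown carries $|\mathbf 0\rangle\langle\mathbf 0|$.

Differentiating the invariance shows that $M'$ commutes with $T=\sum_l(|0\rangle\langle\mu|)_l$ on party $u$. So $\operatorname{tr}\big[M'[T,W]\big]=0$ for every $W$. We have
$$\big[T,|\mu_i\rangle\langle\mathbf 0|\big]=|\mathbf 0\rangle\langle\mathbf 0|-\sum_l|\mu_i\rangle\langle\mu_l| .$$
Whatever operators act on the other parties, we may therefore replace $Z_i^u$ by
$$-\frac1d\sum_{\mu\neq0}\sum_{l\ne i}|\mu_i\rangle\langle\mu_l|$$
without changing the trace against $M'$.

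Make this replacement throughout $Y$. Every resulting matrix unit has its ket supported on one copy and its bra supported on one or two other copies. These units are distinct, and Lemma 6 applies to them.

- The single-party terms give at most $n^2kd$ units, with coefficients of modulus $2/(kd)$ and weight $4$.
- The pair terms give at most $n^3\binom k2d^2$ units, with coefficients $1/\big(\binom k2d^2\big)$ and weight at most $8$.

Since $\binom k2\ge k^2/4$,
$$|\operatorname{tr}[M'Y]|\le\frac12\sqrt{\frac{16n^2}{kd}+\frac{32n^3}{(kd)^2}}\le\frac{2n}{\sqrt{kd}}+\frac{3n^{3/2}}{kd}.$$
Integrate (4), using $1/(1-t)\le2$. ∎

The next lemma turns a mixed state into pure states, and needs no invariance of $M$. Superpositions of a heavy fixed component and a light random component were used in [2] for a two-party lower bound.

**Lemma 10 (Random phases).** *Let $\varrho=\sum_j\lambda_j|j\rangle\langle j|$ be a state and $\kappa=\sum_{j\ne0}\lambda_j^2$. Let $|\psi_\theta\rangle=\sum_j\sqrt{\lambda_j}e^{i\theta_j}|j\rangle$, with independent uniform phases. Every PPT-BOTH effect satisfies*
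$$\left|\operatorname{tr}\big[M(\mathbb E\psi_\theta^{\otimes n}-\varrho^{\otimes n})\big]\right|\le5n\sqrt\kappa .$$

*Proof.* Put $\Sigma_m=\mathbb E\psi_\theta^{\otimes m}$, so that $\Sigma_1=\varrho$. For a vector $\mathbf a$ of symbol counts summing to $m$, let $|\mathbf a\rangle$ be the normalized uniform superposition of strings with these counts. Let $q_{\mathbf a}$ be the multinomial probability of $\mathbf a$ under $\lambda$.

Averaging over the phases gives $\Sigma_m=\sum_{\mathbf a}q_{\mathbf a}|\mathbf a\rangle\langle\mathbf a|$. Let $\Gamma$ transpose the second half of $2m$ copies. It reverses the phases there, so
$$\Sigma_{2m}^\Gamma=\sum_{\mathbf r}|v_{\mathbf r}\rangle\langle v_{\mathbf r}|,\qquad|v_{\mathbf r}\rangle=\sum_{\mathbf a-\mathbf b=\mathbf r}\sqrt{q_{\mathbf a}q_{\mathbf b}}\,|\mathbf a\rangle|\mathbf b\rangle .$$
The vectors $v_{\mathbf r}$ have disjoint supports in a basis that diagonalizes $\Sigma_m\otimes\Sigma_m$. With $F(A,B)=\operatorname{tr}\sqrt{B^{1/2}AB^{1/2}}$, it follows that
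$$F(\Sigma_{2m}^\Gamma,\Sigma_m\otimes\Sigma_m)=\sum_{\mathbf r}\Big(\sum_{\mathbf a-\mathbf b=\mathbf r}q_{\mathbf a}^2q_{\mathbf b}^2\Big)^{1/2}.$$

For each $\mathbf r$, at most one pair with $\mathbf a-\mathbf b=\mathbf r$ has $\min\{a_j,b_j\}=0$ for all $j\ne0$. So the fidelity is at least the probability that two independent samples of size $m$ share no nonzero symbol. By a union bound, this is at least $1-m^2\kappa$.

Pad $M$ with identities so that it acts on $N<2n$ copies, where $N$ is a power of two. For $m=1,2,4,\dots,N/2$, compare $\Sigma_{2m}^{\otimes N/(2m)}$ with $\Sigma_m^{\otimes N/m}$. Transpose the second half of every block of length $2m$. This leaves the latter state unchanged, because $\Sigma_m$ is real.

By multiplicativity, the two transposed states have fidelity at least $1-Nm\kappa/2$. Their trace distance is then at most $\sqrt{2(1-F)}\le\sqrt{Nm\kappa}$. This bounds the bias of the step, since the transposed $M$ is an effect. Summing over $m$ gives at most $N\sqrt\kappa/(\sqrt2-1)\le5n\sqrt\kappa$. ∎

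*Proof of Theorem 5.* Take $t=16\varepsilon^2$ and apply Lemma 10 to $\varrho_t$, with distinguished label $0^k$. The other eigenvalues sum to at most $t$, and each is at most $2t/(kd^2)\le t/(kd)$. Hence $\kappa\le t^2/(kd)$. Together with Lemma 9,
$$|\mathbb Ef(\psi_\theta)-f(P)|\le16\varepsilon^2\left(\frac{9n}{\sqrt{kd}}+\frac{6n^{3/2}}{kd}\right).\tag{5}$$

We check that every $\psi_\theta$ is $\varepsilon$-far from product. Let $\Pi_j$ project onto the basis states in which at least $j$ parties are nonzero. Then
$$\|\Pi_1\psi_\theta\|\le4\varepsilon,\qquad\|\Pi_2\psi_\theta\|=4\varepsilon(1-1/d)\ge2\varepsilon .$$
A product unit vector $\phi$ gives independent outcomes on the parties. Conditioning on the first nonzero party shows that $\|\Pi_2\phi\|\le\|\Pi_1\phi\|^2$.

If $\phi$ were within trace distance $\varepsilon$ of $\psi_\theta$, a choice of phase would give $\|\phi-\psi_\theta\|\le\sqrt2\varepsilon$. Then $(2-\sqrt2)\varepsilon\le(4+\sqrt2)^2\varepsilon^2$, which is false for $\varepsilon\le1/60$.

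A tester therefore makes the left side of (5) at least $1/3$. This gives the minimum in the theorem. Also $|\langle0^k|\psi_\theta\rangle|^2\ge1-t$, so $P^{\otimes n}$ and $\psi_\theta^{\otimes n}$ are at trace distance at most $\sqrt{nt}$. This gives the term $1/\varepsilon^2$.

For the upper bound, suppose every one-party marginal $\rho_u$ has $t(\rho_u)<\varepsilon^2/k$. By a union bound, the product of their top eigenvectors has squared overlap greater than $1-\varepsilon^2$ with the state. So it suffices to run the tester of Theorem 2 on each marginal, with distance $\varepsilon^2/k$ and error $1/(3k)$. This uses $O_k(\sqrt d/\varepsilon^2)$ copies, which matches the lower bound when $\varepsilon\ge d^{-1/4}$. ∎

## Supplemental Material

### Purity Testing Details

We begin with standard estimates for the uniform POVM $\{d\,|\varphi\rangle\langle\varphi|\,\mathrm d\varphi\}$, as in [13]. Measure $m$ copies of $\rho$ with it and put
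$$Q=\sum_{i=1}^m|\varphi_i\rangle\langle\varphi_i|,\qquad\hat\rho=\frac{d+1}mQ-\mathbb I .$$
For a fixed state $A$, the variable $W=(d+1)\langle\varphi|A|\varphi\rangle$ has mean $1+\operatorname{tr}[A\rho]$ and moments
$$\mathbb EW^j=d(d+1)^j\operatorname{tr}\big[\sigma^{(j+1)}(\rho\otimes A^{\otimes j})\big]\le(j+1)!.$$
Here we used $\|\sigma^{(j+1)}\|_\infty=(j+1)!/(d)_{j+1}$.

Let $\ell\ge1$. Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
$$|\operatorname{tr}[A(\hat\rho-\rho)]|=O\big(\sqrt{\ell/m}+\ell/m\big).\tag{6}$$
A union bound over a $1/4$-net of at most $9^{2d}$ unit vectors gives, with the same probability,
$$\|\hat\rho-\rho\|_\infty=O\big(\sqrt{(d+\ell)/m}+(d+\ell)/m\big).\tag{7}$$

The following estimator measures a rescaling of $Q$ on fresh copies. Two-stage purity estimators appear in [5], and a rescaled $Q$ is used as a filter in [6]. What we need is the dependence on $\ell$.

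**Lemma 11.** *For $0<\gamma\le1$, a single-copy protocol estimates $\operatorname{tr}\rho^2$ to within $\gamma$ from $O(\sqrt{d\ell}/\gamma+\ell/\gamma^2)$ copies, with failure probability at most $6e^{-\ell}$.*

*Proof.* Take $m=\lceil C_1(\sqrt{d\ell}/\gamma+\ell/\gamma^2)\rceil$ for a large constant $C_1$. Assume that (7) holds and that (6) holds with $A=\rho$. Then $\mu=1+\operatorname{tr}[\rho\hat\rho]$ is within $\gamma/2$ of $1+\operatorname{tr}\rho^2$, so $\mu\in[1/2,5/2]$.

Since $m\ge\ell$, (7) gives
$$\|Q\|_\infty\le B:=C_2(m+d)/(d+1),$$
with $C_2$ independent of $C_1$. If this bound fails, the protocol outputs an arbitrary value.

Measure $\{Q/B,\mathbb I-Q/B\}$ on $m$ fresh copies. The number of first outcomes is binomial with mean
$$\frac{\mu m^2}{C_2(m+d)}\ge\frac{C_1\ell}{4C_2\gamma^2}.$$
By the Chernoff bound, this count determines $\mu$ to relative error $\gamma/5$, except with probability $2e^{-\ell}$. The additive error in $\mu$ is then at most $\gamma/2$. Output this estimate minus one. ∎

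To remove the term $\ell/\gamma^2$ for testing, we locate the state roughly and then attenuate that direction. This preserves pure states and amplifies impurity.

*Proof of the upper bound in Theorem 2.* Put
$$\ell=\ln(10/\delta),\qquad\eta=\varepsilon\sqrt{(d+\ell)/\ell},\qquad R=\frac{d+\ell}\eta=\frac{\sqrt{\ell(d+\ell)}}{\varepsilon}.$$
It suffices to use $O(R)$ copies. Every $\varepsilon$-far state satisfies $1-\operatorname{tr}\rho^2\ge1-\lambda_{\max}(\rho)\ge\varepsilon$.

If $\eta\ge1$, then $\ell/\varepsilon^2\le R$, and Lemma 11 with $\gamma=\varepsilon/3$ is enough. For $\eta<1$ we proceed in three steps.

*Step 1: locate.* By (7), $O(R)$ copies give $\|\hat\rho-\rho\|_\infty\le\sqrt\eta/2$, except with probability $2e^{-\ell}$. Let $|w\rangle$ be a top eigenvector of $\hat\rho$, with eigenvalue $\hat\lambda$. If $\rho=\psi$ is pure, then $\hat\lambda\ge1/2$ and
$$\hat\lambda(\mathbb I-\psi)|w\rangle=(\mathbb I-\psi)(\hat\rho-\psi)|w\rangle .$$
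Hence $1-|\langle w|\psi\rangle|^2\le\eta$.

*Step 2: check.* Define
$$K=\sqrt\eta\,|w\rangle\langle w|+\big(\mathbb I-|w\rangle\langle w|\big),\qquad s=\operatorname{tr}[K^2\rho].$$
Always $s\ge\eta$. If $\rho$ is pure and Step 1 succeeded, then $s\le2\eta$. Measure $\{K^2,\mathbb I-K^2\}$ on $O(\ell/\eta)$ copies, and reject if the frequency of the first outcome exceeds $3\eta$. Except with probability $e^{-\ell}$, this step passes when $s\le2\eta$ and rejects when $s>4\eta$.

*Step 3: filter and estimate.* Applying the Kraus operator $K$ to a copy yields $\rho'=K\rho K/s$ with probability $s$. If $\rho$ is pure, so is $\rho'$.

Suppose instead that $\rho$ is $\varepsilon$-far and $s\le4\eta$. Let $\Pi_-$ project onto the antisymmetric subspace of two copies. Only one eigenvalue of $K^2$ differs from $1$, so $K^2\otimes K^2$ is at least $\eta$ on that subspace. Therefore
$$1-\operatorname{tr}\rho'^2=\frac2{s^2}\operatorname{tr}\big[\Pi_-(K^2\otimes K^2)\rho^{\otimes2}\big]\ge\frac\eta{s^2}(1-\operatorname{tr}\rho^2)\ge\frac\varepsilon{16\eta}.$$

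Run Lemma 11 on $\rho'$ with $\gamma=\varepsilon/(48\eta)$, and accept exactly when the estimate is at least $1-\varepsilon/(32\eta)$. Since $\gamma=\frac1{48}\sqrt{\ell/(d+\ell)}$, this needs $O(d+\ell)$ copies of $\rho'$. Because $s\ge\eta$, a fixed budget of $O(R)$ copies of $\rho$ supplies them, except with probability $e^{-\ell}$.

Each filtered copy is measured immediately, so the protocol is single-copy. Its total failure probability is at most $10e^{-\ell}=\delta$. ∎

*Proof of Corollary 3.* The upper bound is Lemma 11. Thresholding an estimator gives a PPT-BOTH tester at distance $3\gamma$, so Theorem 2 gives the lower bound $\Omega(\sqrt{dL}/\gamma)$.

The commuting states $\rho_{1/8}$ and $\rho_{1/8+3\gamma}$ have purities more than $2\gamma$ apart and relative entropy $O(\gamma^2)$. Distinguishing them with both errors at most $\delta$ requires total relative entropy $\Omega(L)$. This gives $\Omega(L/\gamma^2)$. ∎

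*Proof of Proposition 4.* Put $r=2\varepsilon\le1/2$. Compare a Haar-random $\psi$ with the $\varepsilon$-far state $(1-r)\psi+r\tau_d$. Fix the tester's internal randomness, and refine each POVM to rank-one effects $c_j|\varphi_j\rangle\langle\varphi_j|$, where $\sum_jc_j=d$.

The vectors $\varphi_j$ do not depend on $\psi$. So $z=d|\langle\varphi_j|\psi\rangle|^2$ has mean one and density $(1-1/d)(1-z/d)^{d-2}\le1$ on $[0,d]$. Averaged over $\psi$, the $\chi^2$-divergence between the two outcome distributions of one measurement is
$$\mathbb E\frac{r^2(1-z)^2}{(1-r)z+r}\le r^2\left(\int_0^1\frac{\mathrm dz}{z/2+r}+2\,\mathbb Ez\right)=O\big(\varepsilon^2\log(1/\varepsilon)\big).$$

Given $\psi$, the outcomes are independent. Relative entropy is additive and is bounded by the $\chi^2$-divergence. By Pinsker's and Jensen's inequalities, the average bias is $O\big(\sqrt{n\varepsilon^2\log(1/\varepsilon)}\big)$. A tester must make it at least $1/3$. ∎
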